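\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Exact spike-train statistics of a Brownian integrate-and-fire neuron
with exponentially decaying adaptation and Erlang increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the non-renewal sequence of first-passage times generated by a
perfect integrate-and-fire neuron with white noise, a positive constant input
and one exponentially decaying adaptation current. The increments of the
current at the spikes are independent, and their law is any finite mixture of
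Erlang laws with a common scale. The noise intensity and the strength and time
constant of the adaptation are arbitrary. We obtain explicit convergent series
for the Laplace transforms of all spike times, the stationary law of the
adaptation, the power spectrum and the characteristic equation of the hidden
Markov chain. They are built from a Yule process that receives an immigrant
whenever it falls behind a fixed curve. For exponential increments and a
neuron starting from rest, the generating function of the spike times is a
ratio of two averaged infinite products. The interval statistics for fixed
increments are recovered as a limit, with an error bound. The same
construction gives the stationary law of the inert drift system in a viscous
fluid, as a geometrically convergent limit of explicit polynomials.
\end{abstract}

\section{Introduction}

Many stochastic systems signal an event when their state first reaches a
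boundary, and are then restarted \cite{redner}. If the restart erases all
memory, a single first-passage-time (FPT) density describes the whole sequence
of events. Neurons usually keep some memory, because each spike increases an
inhibitory current that decays during the following intervals \cite{benda}.
The simplest model of this adaptation adds such a current to the Brownian
neuron of Gerstein and Mandelbrot \cite{gerstein}. Each interspike interval is
then the FPT of a Brownian motion with an exponential time-dependent drift,
whose amplitude depends on all earlier spikes.

The problem for one interval is well understood. Daniels \cite{daniels} gave a
convergent expansion of the density for a linear boundary perturbed by
exponentials. Urdapilleta \cite{u2011a,u2012} expanded the Laplace transform
in the amplitude of the drift and found all its terms. The stated purpose of
\cite{u2012} was to supply the conditional law in a hidden Markov model of the
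spike train \cite{u2011b}. That model has been treated for weak adaptation
\cite{u2011b}, for weak noise \cite{schwalger2010,schwalger2013,ramlow}, and
by numerical solution of Fokker--Planck equations \cite{braun,vellmer}. There
are tractable non-renewal neurons without an adaptation current, such as the
threshold-noise model of \cite{lindner2005}. We know of no published solution
for a white-noise neuron with exponentially decaying adaptation outside
limiting regimes.

A related gap exists for Brownian motion with inert drift, introduced by
Knight \cite{knight}, in which spikes are replaced by continuous reflection.
Under gravity and without viscosity its stationary law is an explicit product
\cite{bbd}. Viscosity makes the drift relax exponentially, as adaptation does.
In that case Banerjee and Brown \cite{bb} obtained a renewal representation
and tail bounds, but no explicit stationary law.

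In this work we solve the spike train when the increments of the adaptation
follow a finite mixture of Erlang laws with a common scale. Such laws are
weakly dense among all laws on $(0,\infty)$. The result is simplest for
exponential increments. If $t_j$ are the spike times of a neuron that starts
with no adaptation, then for $|z|<1$ and $s\ge0$,
\begin{equation}\label{intro}
 \sum_{j\ge0}z^j\,\E\,\e^{-st_j}
 =\frac{\E_1\prod_{n\in\C}(1-z\lambda_n)}{\E_0\prod_{n\in\C}(1-z\lambda_n)} .
\end{equation}
Here the $\lambda_n$ are elementary functions of $s$, and $\C$ is a random set
of integers generated by a Yule process with one or no initial individuals.
Without adaptation the products telescope to the renewal formula
$1/(1-z\lambda_0)$. Theorems \ref{th1} and \ref{th2} give the general
time-dependent and stationary solutions. Theorem \ref{th3} gives the
stationary law of the viscous inert drift system. We then compare with earlier
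results and bound the distance to the usual model with fixed increments.

Several tools are classical. The martingale identity for curved boundaries is
due to Shepp and Novikov \cite{shepp,novikov}. Our expansions are of
Abel--Gontcharoff type, and their link with boundary crossing by counting
processes is known \cite{picard}. Splitting an Erlang jump into exponential
stages is the method of phases \cite{asmussen}. The new step is to represent
both the threshold crossing and the increment by one branching process.

\section{Theoretical framework}

We first define the model and the branching process. We then state and prove
the time-dependent solution, the stationary solution and the result for inert
drift. The letter $C$ denotes constants that may change from line to line.

\subsection{The system}

Time is measured in units of the adaptation time constant $\tau_{\rm d}$. To
restore it, multiply $\mu$, $D$ and $s$ by $\tau_{\rm d}$. Between spikes,
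\begin{equation}\label{model}
 \dd x=(\mu-y)\,\dd t+\sqrt{2D}\,\dd W,\qquad \dd y=-y\,\dd t ,
\end{equation}
where $W$ is a standard Brownian motion and $\mu,D>0$. When $x$ reaches the
threshold $\ell>0$ a spike occurs, $x$ is reset to $0$, and $y$ increases by
an independent copy of a positive random variable $A$. The amplitude
$\epsilon$ of \cite{u2012} is minus the value of $y$ after a spike.

Let $0=t_0<t_1<\dots$ be the spike times and $T_j=t_j-t_{j-1}$. Let $V_j$ be
the value of $y$ just before the increment at $t_j$. Then
$V_j=(V_{j-1}+A_j)\e^{-T_j}$ is the hidden Markov chain. Unless stated
otherwise, $A$ has the density
\begin{equation}\label{erlang}
 \sum_{k=1}^{d}p_k\,\frac{(y/a)^{k-1}}{(k-1)!}\,\frac{\e^{-y/a}}{a},
 \qquad a>0,\quad p_k\ge0,\quad \sum_kp_k=1 .
\end{equation}

Let $\re s\ge0$, and let $T$ be the FPT for the initial amplitude $y$. We
introduce
\[
 Hf(y)=\E\big[\e^{-sT}f(y\e^{-T})\big],\qquad
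 Jf(v)=\int_v^\infty \e^{-(y-v)/a}f(y)\,\frac{\dd y}{a},\qquad
 P_s=\sum_{k=1}^dp_kJ^kH .
\]
Thus $P_s^jf(v)=\E[\e^{-st_j}f(V_j)\mid V_0=v]$ and $|P_sf|\le P_0|f|$. For
$n\ge0$ we set
\begin{equation}\label{nodes}
 \theta_n=\frac{\sqrt{\mu^2+4D(s+n)}-\mu}{2D},\quad
 q_n=\e^{-\ell\theta_n},\quad b_n=1+a\theta_n,\quad
 g_n(v)=\frac{(b_nv/a)^n}{n!}\,\e^{-\theta_nv}.
\end{equation}
We also put $\theta_{-1}=0$ and $b_{-1}=1$.

\begin{lemma}\label{lem1}
{\rm(a)} $Hg_n=q_ng_n$.
{\rm(b)} The law of $T$ dominates $\e^{-y\ell/2D-y^2/8D}$ times its law for
$y=0$, which has a positive continuous density on $(0,\infty)$.
{\rm(c)} For any positive $A$ with finite mean, the chain has a unique
stationary law $\pi$. Its mean is bounded in terms of $\E A$, $\mu$, $D$ and
$\ell$. There is $\gamma<1$ such that
$|P_0^jf(v)-\int f\,\dd\pi|\le C\gamma^j(1+v)$ whenever $|f|\le1$.
\end{lemma}

\begin{proof}
(a) Put $X_t=\mu t+\sqrt{2D}W_t$, so that $x_t=X_t-y(1-\e^{-t})$ and
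$T<\infty$ a.s. We have $\mu\theta_n+D\theta_n^2=s+n$ and $\re\theta_n\ge0$.
Hence $\exp[\theta_nX_t-(s+n)t]$ is a martingale, bounded up to time $T$.
Optional stopping with $X_T=\ell+y-y\e^{-T}$ gives the claim.

(b) The Girsanov density with respect to the case $y=0$ is
\[
 \exp\Big[-\frac{y}{2D}\int_0^T\e^{-t}(\dd x_t-\mu\,\dd t)
 -\frac{y^2}{4D}\int_0^T\e^{-2t}\dd t\Big].
\]
Integration by parts and $x_t\le\ell$ give $\int_0^T\e^{-t}\dd x_t\le\ell$.
For $y=0$ the law of $T$ is inverse Gaussian.

(c) As $y\to\infty$, $T\to\infty$ a.s. Hence $\E[y\e^{-T}]\le y/2+C$, and
$\E[V_1\mid V_0=v]\le(v+\E A)/2+C$. By (b), the laws of $V_1$ for $v$ in a
bounded set dominate a common nonzero measure. These are the drift and
minorization hypotheses of Harris' theorem \cite{harris}, which gives (c).
\end{proof}

\subsection{The auxiliary branching process}

Take $s$ real for the moment. A population starts with $Z_{-1}=m\ge0$
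individuals, and its law is denoted by $\Prob_m$. At step $n=0,1,\dots$, each
individual is independently replaced by a geometric number of individuals,
taking values in $\{1,2,\dots\}$ with mean $b_n/b_{n-1}$. This is a Yule
process run for the time $\log(b_n/b_{n-1})$. The resulting size $Z_n'$ has
the law
\begin{equation}\label{trans}
 \Prob(Z_n'=h+i\mid Z_{n-1}=h)
 =\binom{h+i-1}{i}\frac{b_{n-1}^{\,h}(b_n-b_{n-1})^i}{b_n^{\,h+i}}
 \qquad(h\ge1),
\end{equation}
and an empty population stays empty. If $Z_n'=n$, we call $n$ a
\emph{contact} and add one immigrant. Thus $Z_n'\ge n$ and
$Z_n=\max(Z_n',n+1)$. We write $\C$ for the set of contacts and
\[
 u_m(n)=\Prob_m(n\in\C),\qquad u(k,n)=\Prob(n\in\C\mid Z_k=k+1)\quad(0\le k<n).
\]
These probabilities are finite sums of products of (\ref{trans}). For example,
$u_0(0)=1$, $u_m(n)=0$ for $n<m$, and
\begin{equation}\label{examples}
 u_0(1)=\frac{b_0}{b_1},\quad u_1(1)=\frac1{b_1},\quad
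 u_0(2)=\frac{b_0(2b_1-b_0)}{b_2^2},\quad u_1(2)=\frac{2b_1-1}{b_2^2},\quad
 u(1,2)=\frac{b_1^2}{b_2^2}.
\end{equation}
For complex $s$ we define them by the same rational functions of the $b_n$. We
write $g_n^0$ for $g_n$ at $s=0$.

\begin{lemma}\label{lem2}
Fix $m$. Uniformly for $s$ in a compact subset of $\re s\ge0$,
\[
 |u_m(n)|\le C,\qquad |u(k,n)|\le C,\qquad
 |q_n|\le C\e^{-\ell\sqrt{n/D}},\qquad |g_n|\le Cg_n^0 .
\]
\end{lemma}

\begin{proof}
A bar denotes the value at $\re s$. From $\re\sqrt w\ge\sqrt{\re w}$ and the
Taylor expansion of the square root, we get for $n\ge0$
\begin{equation}\label{compare}
 \re\theta_n\ge\bar\theta_n,\qquad
 1\le\frac{|b_n|}{\bar b_n}\le1+\frac{C}{(n+1)^2},\qquad
 |b_{n+1}-b_n|\le\bar b_{n+1}-\bar b_n .
\end{equation}
Also $|b_n|\le[1+C/(n+1)]\,b_n|_{s=0}$. The bounds on $q_n$ and $g_n$ follow.

Consider a trajectory from $Z_k=h$, $k\ge0$, to a contact at $n$, with $i_j$
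births at step $j$. By (\ref{trans}), its weight is a positive integer times
\[
 b_k^{\,h}\,b_n^{-n}\prod_{j\in\C,\;k<j<n}b_j\prod_{k<j\le n}(b_j-b_{j-1})^{i_j}.
\]
We compare with the weights at $\re s$, whose sum is at most one. By
(\ref{compare}),
\begin{equation}\label{pathbound}
 |\Prob(n\in\C\mid Z_k=h)|\le C\,(|b_k|/\bar b_k)^h .
\end{equation}
The case $h=k+1$ bounds $u(k,n)$.

For $u_m(n)$, fix $k$ so large that $|b_k-b_j|\le\bar b_k-\frac12$ for
$-1\le j\le k$. This is possible by (\ref{compare}) and
$|\theta_k|-\bar\theta_k\to0$. The descendants at step $k$ of one individual
present after step $j$ have the generating function
$\chi_j(\zeta)=b_j\zeta/[b_k-(b_k-b_j)\zeta]$. A contact at $j$ replaces
$\chi_j^{\,j}$ by $\chi_j^{\,j+1}$. Therefore
\[
 \E_m\zeta^{Z_k}=\chi_{-1}^{\,m}+\sum_{j=0}^ku_m(j)\,\chi_j^{\,j}(\chi_j-1),
\]
and this identity of power series persists for complex $s$. The poles lie in
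$|\zeta|\ge|b_k|/(\bar b_k-\frac12)$. Hence
$\sum_h|\Prob_m(Z_k=h)|(|b_k|/\bar b_k)^h\le C$. Together with
(\ref{pathbound}), this bounds $u_m(n)$ for $n>k$. The finitely many remaining
terms are continuous in $s$.
\end{proof}

The next lemma connects the population with the neuron. Define
\[
 Kf(v)=\int_0^v\e^{(v-y)/a}f(y)\,\frac{\dd y}{a},\qquad
 f_m(v)=\sum_{i<m}\frac{(v/a)^i}{i!},
\]
so that $f_0=0$ and $f_1=1$.

\begin{lemma}\label{lem3}
For $\re s\ge0$, locally uniformly in $v\ge0$,
\begin{equation}\label{key}
 \e^{v/a}-f_m(v)=\sum_{n\ge0}u_m(n)g_n(v),\qquad
 Kg_k(v)=\frac1{b_k}\sum_{n>k}u(k,n)g_n(v).
\end{equation}
\end{lemma}

\begin{proof}
Let $s$ be real, let $\Gamma_h$ be a sum of $h$ independent unit exponential
variables, and put
\[
 R_n(h)=\e^{-\theta_nv}\sum_{i\ge h}\frac{(b_nv/a)^i}{i!}
 =\e^{v/a}\,\Prob(\Gamma_h\le b_nv/a).
\]
A geometric sum of exponential variables is exponential. So, given $Z_{n-1}$,
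the variables $\Gamma_{Z_n'}/b_n$ and $\Gamma_{Z_{n-1}}/b_{n-1}$ have the same
law, and $\E[R_n(Z_n')\mid Z_{n-1}]=R_{n-1}(Z_{n-1})$. Moreover,
$R_n(Z_n')-R_n(Z_n)=\mathbf 1_{\{n\in\C\}}g_n(v)$. Finally,
$0\le R_n(Z_n)\le R_n(n+1)\to0$, because $b_n=O(\sqrt n)$. Summing over $n$
gives
\[
 R_k(h)=\sum_{n>k}\Prob(n\in\C\mid Z_k=h)\,g_n(v)\qquad(k\ge-1,\ h\ge k+1).
\]
Now $R_{-1}(m)=\e^{v/a}-f_m(v)$, and direct integration gives
$Kg_k=R_k(k+1)/b_k$. This proves (\ref{key}) for real $s$. By Lemma
\ref{lem2} the series converge locally uniformly in $(s,v)$, so the identities
extend by analyticity and continuity.
\end{proof}

\subsection{Spike-train statistics from a given state}

\subsubsection{The solution.}

Let $e_1$ be the first unit column vector of $\mathbb C^d$, and let $p$ be the
column $(p_k)$. Let $\Sigma$ be the $d\times d$ matrix with
$\Sigma_{i,i+1}=1$ and zeros elsewhere. For $z\in\mathbb C$ put
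\[
 \Lambda_n=\frac{\Sigma+zq_n\,p\,e_1^{\top}}{b_n},\qquad
 B_m(n)=\E_m\Big[\mathbf 1_{\{n\in\C\}}\prod_{k\in\C,\;k<n}(I-\Lambda_k)\Big],
\]
with later factors on the left. By the Markov property, these matrices obey
the finite recursion
\begin{equation}\label{rec}
 B_m(n)=u_m(n)I-\sum_{k<n}u(k,n)\,\Lambda_kB_m(k),
\end{equation}
which also defines them for complex $s$. Let $\beta_m(n)=e_1^\top B_m(n)$ be
their first rows, and let $\xi_n$ be the column with entries
\[
 (\xi_n)_i=\sum_{k=i}^dp_k\binom{n+k-i}{n}b_n^{-(k-i+1)} .
\]
The solution is expressed through the $d\times d$ matrices and row vectors
\begin{equation}\label{Delta}
 \Delta_m(z,s)=I-z\sum_{n\ge0}q_n\,\xi_n\,\beta_m(n),\qquad
 U_m(v)=\sum_{n\ge0}\beta_m(n)\,g_n(v).
\end{equation}

\begin{theorem}\label{th1}
Let $\mu,D,\ell>0$, let $A$ have the density {\rm(\ref{erlang})}, and let
$\re s\ge0$.

{\rm(a)} The series {\rm(\ref{Delta})} converge absolutely and locally
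uniformly in $(z,s,v)$. The remainder of $\Delta_m$ after $N$ terms is
$O(N^C\e^{-\ell\sqrt{N/D}})$.

{\rm(b)} For $z\ne0$, the number $1/z$ is an eigenvalue of $P_s$ on the
measurable functions bounded by a multiple of $\e^{v/a}$ if and only if
$\det\Delta_0(z,s)=0$.

{\rm(c)} If $|z|<1$, then $\Delta_0$ is invertible. For all $m\ge1$ and
$v\ge0$,
\begin{equation}\label{main}
 \sum_{j\ge0}z^j\,\E\big[\e^{-st_j}f_m(V_j)\mid V_0=v\big]
 =\big[U_0(v)\Delta_0^{-1}\Delta_m-U_m(v)\big]e_1 .
\end{equation}
In particular,
$\sum_jz^j\,\E[\e^{-st_j}\mid V_0=0]=(\Delta_0^{-1}\Delta_1)_{11}$.
\end{theorem}

For exponential increments, $d=1$, put $\lambda_n=q_n/b_n$. For real $s$ the
sum in (\ref{Delta}) telescopes inside the expectation, and
\begin{equation}\label{product}
 \Delta_m=\E_m\prod_{n\in\C}(1-z\lambda_n).
\end{equation}
This gives (\ref{intro}).

\subsubsection{Proof of Theorem \ref{th1}.}

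\emph{Convergence.} Iterating (\ref{rec}) and using Lemma \ref{lem2}, we bound
$B_m(n)$ entrywise by
\[
 C\prod_{k<n}\big(I+C\Sigma+C|zq_k|\,p\,e_1^\top\big).
\]
Since $\Sigma^d=0$, we have $\|(I+C\Sigma)^j\|\le C(1+j)^{d-1}$. Expand the
product in its rank-one terms. The run of factors $I+C\Sigma$ that precedes a
rank-one term with index $k$ has length at most $k$. Hence
\[
 \|B_m(n)\|\le C(1+n)^{d-1}\prod_{k\ge0}\big[1+C(1+k)^{d-1}|zq_k|\big]
 \le C(1+n)^{d-1}.
\]
The vectors $\xi_n$ also grow at most polynomially, so (a) follows from Lemma
\ref{lem2}.

\emph{Growth.} Let $\D$ be the class of measurable functions dominated by
$C\sum_n(1+n)^Cg_n^0$ for some $C$. It contains the entries of $U_m$. By Lemma
\ref{lem3} it contains $\e^{v/a}$ and is preserved by $K$. It therefore
contains the entries of the row vector $w$ given by
\[
 w_i(v)=(-K)^{i-1}\e^{v/a}=\frac{(-v/a)^{i-1}}{(i-1)!}\,\e^{v/a},
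 \qquad i=1,\dots,d .
\]
A gamma integral gives
\begin{equation}\label{Jg}
 (J^kg_n)(0)=\binom{n+k-1}{n}b_n^{-k}.
\end{equation}
The function $\e^{-v/a}J^kg_n^0(v)$ decreases to zero as $v\to\infty$. By
Lemma \ref{lem1}(a), the decay of $q_n$ and dominated convergence,
$\e^{-v/a}P_0|F|(v)$ is bounded and tends to zero for every $F\in\D$. In
particular $P_0\e^{v/a}\le\frac12\e^{v/a}+C$, and so
\begin{equation}\label{lyap}
 P_0^j\e^{v/a}\le2^{-j}\e^{v/a}+2C .
\end{equation}

\emph{Separation of a finite-rank part.} Whenever the integral converges
absolutely,
\[
 J^kh(v)-(-K)^kh(v)
 =\int_0^\infty\frac{[(y-v)/a]^{k-1}}{(k-1)!}\,\e^{-(y-v)/a}h(y)\frac{\dd y}{a}
 =\sum_{i=1}^kw_i(v)\,(J^{k-i+1}h)(0).
\]
Put $\hat P=\sum_kp_k(-K)^kH$. For $F\in\D$ we obtain
\begin{equation}\label{split}
 P_sF=\hat PF+w\,x_F,\qquad (x_F)_i=\sum_{k\ge i}p_k(J^{k-i+1}HF)(0).
\end{equation}
By (\ref{Jg}), $x_{g_n}=q_n\xi_n$. On a bounded interval,
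$|\hat PF(v)|\le C\int_0^v\sup_{[0,y]}|F|\,\dd y$. By Gronwall's lemma,
$1-z\hat P$ is injective on locally bounded functions.

\emph{The triangular part.} Let $\mathbf U=\sum_nB_m(n)g_n$, whose first row
is $U_m$. Multiply (\ref{rec}) by $g_n$ and sum over $n$. Lemmas
\ref{lem1}(a) and \ref{lem3} give
\[
 \mathbf U+K\big(\Sigma\mathbf U+z\,p\,HU_m\big)=(\e^{v/a}-f_m)I .
\]
Apply $(-K)^{i-1}$ to the $i$th row and add the rows. The terms with $\Sigma$
telescope, and we get
\begin{equation}\label{volterra}
 (1-z\hat P)U_0=w,\qquad (1-z\hat P)U_me_1=w_1-f_m .
\end{equation}
Combining (\ref{split}), (\ref{volterra}) and (\ref{Delta}), we arrive at
\begin{equation}\label{master}
 (1-zP_s)U_0=w\,\Delta_0,\qquad (1-zP_s)U_me_1=w\,\Delta_me_1-f_m .
\end{equation}

\emph{Eigenvalues.} The entries of $w$ are linearly independent, so
$x\mapsto U_0x$ is injective by (\ref{volterra}). If $\Delta_0x=0$, then
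$F=U_0x$ satisfies $F=zP_sF$, and hence $F=O(\e^{v/a})$. Conversely, suppose
that $F=zP_sF$ and $F=O(\e^{v/a})$. Then $(1-z\hat P)F=wx$ with $x=zx_F$.
Injectivity gives $F=U_0x$, and (\ref{master}) gives $\Delta_0x=0$. This
proves (b). By (\ref{lyap}), such an $F$ is bounded if $|z|\le1$. It therefore
vanishes if $|z|<1$, and in that case $\Delta_0$ is invertible.

\emph{The generating function.} Let $F$ be the right side of (\ref{main}). By
(\ref{master}), $F=f_m+zP_sF$, so $F=O(\e^{v/a})$. Iterating,
$F=\sum_{j<N}z^jP_s^jf_m+z^NP_s^NF$, and the last term tends to zero by
(\ref{lyap}). This proves (\ref{main}). The final assertion follows from
$U_0(0)=e_1^\top$ and $U_1(0)=0$. \qed

\subsection{Stationary statistics}

Angle brackets denote averages when $V_0$ has the law $\pi$. Wald's identity
gives $\mu\langle T_1\rangle=\ell+\E A$, so the firing rate is
$r=\mu/(\ell+\E A)$. For $\omega\ne0$ the power spectrum is
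\[
 S(\omega)=r\lim_{\sigma\downarrow0}
 \Big[1+2\re\sum_{j\ge1}\langle\e^{-(\sigma+\mathrm i\omega)t_j}\rangle\Big].
\]

\begin{theorem}\label{th2}
Under the assumptions of Theorem {\rm\ref{th1}}, the following hold.

{\rm(a)} At $(z,s)=(1,0)$ there is a unique row vector $\eta$ with
$\eta\Delta_0=0$ and $\eta\Delta_1e_1=1$. The normalized moments
$\nu_m=\langle V^m\rangle/(m!\,a^m)$ are $\nu_0=1$ and
\begin{equation}\label{moments}
 \nu_m=\eta\,(\Delta_{m+1}-\Delta_m)\,e_1\qquad(m\ge1).
\end{equation}
For $\re\theta>-1/(2a)$,
\begin{equation}\label{laguerre}
 \mathcal L(\theta):=\langle\e^{-\theta V}\rangle
 =\sum_{k\ge0}\frac{(a\theta)^k}{(1+a\theta)^{k+1}}
 \sum_{m=0}^k\binom km(-1)^m\nu_m .
\end{equation}

{\rm(b)} For $|z|<1$ and $\re s\ge0$, the generating function
$\sum_{j\ge0}z^j\langle\e^{-st_j}\rangle$ equals
\begin{equation}\label{Psi}
 \Psi(z,s)=\sum_{n\ge0}\frac{(-b_n/a)^n}{n!}\,\mathcal L^{(n)}(\theta_n)\,
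 \big[\beta_0(n)\Delta_0^{-1}\Delta_1-\beta_1(n)\big]e_1 .
\end{equation}

{\rm(c)} The matrix $\Delta_0(1,s)$ is invertible for $\re s\ge0$, $s\ne0$.
For every real $\omega\ne0$,
\begin{equation}\label{spectrum}
 S(\omega)=r\,\big[2\re\Psi(1,\mathrm i\omega)-1\big].
\end{equation}
\end{theorem}

The coefficient of $z$ in (\ref{Psi}) is the Laplace transform of the
stationary interval density. Derivatives in $s$ at $0$ give the variances of
all $t_j$. These give the serial correlations at every lag $k\ge1$, through
$2\,\mathrm{Cov}(T_1,T_{1+k})=\mathrm{Var}\,t_{k+1}-2\,\mathrm{Var}\,t_k
+\mathrm{Var}\,t_{k-1}$.

\begin{proof}
By stationarity and (\ref{lyap}),
$\langle\min(\e^{V/a},M)\rangle\le\langle\min(2^{-j}\e^{V/a}+2C,M)\rangle$.
Letting $j\to\infty$ and then $M\to\infty$ gives
$\langle\e^{V/a}\rangle<\infty$. Hence
$\langle|F|\rangle=\langle P_0|F|\rangle<\infty$ for every $F\in\D$.

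(a) Average (\ref{master}) at $(z,s)=(1,0)$ and put $\eta=\langle w\rangle$.
This gives $\eta\Delta_0=0$ and $\eta\Delta_me_1=\langle f_m\rangle$, which
contain the normalization and (\ref{moments}). The map $x\mapsto U_0x$ embeds
the kernel of $\Delta_0$ into the bounded solutions of $F=P_0F$. These are
constant by Lemma \ref{lem1}(c). The kernel is thus one-dimensional, and
$\eta$ is unique. Formula (\ref{laguerre}) is the average of the generating
function of the Laguerre polynomials,
\[
 \e^{-\theta v}=\sum_{k\ge0}\frac{(a\theta)^k}{(1+a\theta)^{k+1}}L_k(v/a).
\]
Termwise averaging is justified by $|L_k(x)|\le\e^{x/2}$ for $x\ge0$
\cite{szego}.

(b) Average (\ref{main}) with $m=1$, and note that
$\langle g_n\rangle=(-b_n/a)^n\mathcal L^{(n)}(\theta_n)/n!$. The series is
dominated by a function in $\D$, locally uniformly in $(z,s)$. So $\Psi$ is
continuous wherever $\Delta_0$ is invertible.

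(c) Suppose that $\Delta_0(1,s)$ is singular. Then there is a bounded $F\ne0$
with $F=P_sF$. Since $|F|\le P_0^j|F|\to\langle|F|\rangle$, the modulus $|F|$
equals its supremum $\pi$-a.e. Equality in the triangle inequality forces
$\re s=0$ and $F(V_0)=\e^{-sT_1}F(V_1)$ a.s. With $Y=V_0+A_1$, this reads
\[
 F(V_0)\,Y^s=F(V_1)\,V_1^s\quad\text{a.s.}
\]
By Lemma \ref{lem1}(b), given $(V_0,A_1)$, the law of $V_1$ charges every
subset of $(0,Y)$ of positive Lebesgue measure. Since $Y$ is unbounded,
$F(v)v^s$ is a.e.\ constant on $(0,\infty)$. Then $F(V_0)(V_0+A_1)^s$ is a
nonzero constant a.s. As $A_1$ has a density and is independent of $V_0$, this
requires $s=0$.

For real $s>0$, monotone convergence as $z\uparrow1$ now shows that
$\sum_j\langle\e^{-st_j}\rangle=\Psi(1,s)<\infty$. Dominated convergence
extends this to $\re s>0$, and continuity of $\Psi$ gives (\ref{spectrum}).
\end{proof}

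\subsection{Stationary law of the inert drift system}

Give the neuron the fixed increment $\kappa\ell$, with $\kappa>0$. Write
$G=\ell-x$ and $Y=y$, and let $L$ be $\ell$ times the spike count. Then
\begin{equation}\label{inert}
 \dd G=(Y-\mu)\,\dd t-\sqrt{2D}\,\dd W+\dd L,\qquad
 \dd Y=-Y\,\dd t+\kappa\,\dd L .
\end{equation}
In this subsection we consider (\ref{inert}) with $G,Y\ge0$ and with a
\emph{continuous} nondecreasing $L$ that grows only when $G=0$. This is the
inert drift system in a viscous fluid. In \cite{bb}, with viscosity $\gamma$,
gravity $g$ and time multiplied by $\gamma$, the parameters are
$\kappa=2D=1/\gamma$ and $\mu=g/\gamma^2$. The gap is $G$ and the velocity is
$\gamma Y-g/\gamma$. Any positive $(\mu,D,\kappa)$ reduces to this case by a
change of spatial scale. The stationary law exists and is unique
\cite[Theorem 1.2]{bb}.

Take $s=0$ in (\ref{nodes}), put $\rho=\kappa/(1+\kappa)$ and
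$c_n=\rho(\mu+D\theta_n)$, and define polynomials by
\[
 \mathcal I_nf(\theta)=\frac{f(\theta_n)}{c_n}+\int_\theta^{\theta_n}f(u)\,\dd u,
 \qquad Q_N=\mathcal I_0\mathcal I_1\cdots\mathcal I_{N-1}1 .
\]

\begin{theorem}\label{th3}
Let $\mu,D,\kappa>0$, and let $(G,Y)$ have the stationary law of the inert
drift system. There is $c>0$ such that
\begin{equation}\label{poly}
 \E\,\e^{-\theta Y}=\frac{Q_N(\theta)}{Q_N(0)}+O(\e^{-cN}),
\end{equation}
locally uniformly in $\theta\in\mathbb C$. With
$M_n(\theta)=\E[Y^n\e^{-\theta Y}]$, the joint law is determined by
\begin{equation}\label{joint}
 (\mu\theta+D\theta^2-n)\,\E\big[Y^n\e^{-\theta(G+Y)}\big]
 =\frac\theta\rho M_{n+1}(\theta)-nM_n(\theta),\qquad n\ge0,\ \theta>0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Integrability.} Consider a stationary solution on the whole time axis.
The process $\Xi=Y-\kappa G$ satisfies
$\dd\Xi=[\kappa\mu-(1+\kappa)Y]\dd t+\kappa\sqrt{2D}\,\dd W$. Since $Y\ge\Xi$,
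we have $\Xi\le O$, where $O$ is the stationary solution of
$\dd O=[\kappa\mu-(1+\kappa)O]\dd t+\kappa\sqrt{2D}\,\dd W$. The process
$\e^tY_t$ increases only when $Y=\Xi$. Hence
$Y_0\le\sup_{t\le0}\e^t|O_t|$. The right side is the supremum of a bounded
Gaussian process, so Fernique's theorem gives
\begin{equation}\label{gauss}
 \E\,\e^{\lambda Y}\le C\e^{C\lambda^2}\qquad(\lambda\ge0).
\end{equation}
By (\ref{inert}), the increments of $L$ are integrable.

\emph{Balance relations.} For bounded continuous $h$, stationarity of
$\int_0^Yh$ gives $\kappa\,\E\int_0^1h(Y)\,\dd L=\E[Yh(Y)]$. By It\^o's
formula, $Y^n\e^{-\theta(G+Y)}$ has the drift
\[
 (\mu\theta+D\theta^2-n)Y^n\e^{-\theta(G+Y)}\dd t
 +\big[\kappa nY^{n-1}-(1+\kappa)\theta Y^n\big]\e^{-\theta Y}\dd L .
\]
Taking expectations gives (\ref{joint}). Put $\theta=\theta_n$ for $n\ge1$.
For $n=0$, divide by $\theta$ and let $\theta\to0$. In both cases,
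\begin{equation}\label{robin}
 M_{n+1}(\theta_n)=c_nM_n(\theta_n).
\end{equation}
In particular $\E Y=\rho\mu>0$, so all $M_n$ are positive on $[0,\infty)$.

\emph{A birth process with contacts.} Fix $N$. Let
$F_n=\mathcal I_n\cdots\mathcal I_{N-1}1$ for $n<N$, let $F_N=1$, and let
$F_n=0$ for $n>N$. Then $F_0=Q_N$ and $F_n'=-F_{n+1}$. Also
$F_{n+1}(\theta_n)=c_nF_n(\theta_n)$ for $n<N$. By (\ref{robin}) and
$M_n'=-M_{n+1}$, the ratios $h_n=F_n/M_n$ satisfy
\[
 h_n'+\frac{M_{n+1}}{M_n}(h_{n+1}-h_n)=0,\qquad
 h_n(\theta_n)=h_{n+1}(\theta_n)\quad(n<N).
\]
Consider a birth process in the time variable $\theta$, with rate
$M_{n+1}(\theta)/M_n(\theta)$ in state $n$. If it is in state $n$ at time
$\theta_n$, we record a contact and move it to $n+1$. Its state just before
$\theta_n$ is at least $n$. Along this process $h$ is a bounded martingale up
to time $\theta_N$. Let $x_k$ be the probability of a contact at $\theta_N$,
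starting from state $k$ just before $\theta_0=0$. Then
$h_k(0)=x_k/M_N(\theta_N)$, and therefore
\begin{equation}\label{ratio}
 \frac{F_k(0)}{F_0(0)}=\frac{x_k}{x_0}\,\E Y^k .
\end{equation}

\emph{Comparison.} Run two copies independently until they meet, and together
afterwards. All jumps have size one, so their order is preserved. Thus the
probability of a contact at $\theta_N$ decreases with the current state, and
$x_k\le x_0$. At a contact the process is in the lowest state possible at that
time. Its conditional probability of a contact at $\theta_N$ is then at least
$x_0$. Conditioning on the first contact gives
\[
 0\le1-x_k/x_0\le\Prob(\text{no contact in }[0,\theta_N]\mid\text{start at }k).
\]
Without the forced jumps, the process is $k$ plus a Poisson process whose
random rate has the law of $Y$ weighted by $Y^k$. If there is no contact, it
exceeds $N$ at time $\theta_N$. For any $\delta>0$, Markov's inequality yields
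\[
 0\le(1-x_k/x_0)\,\E Y^k
 \le\e^{\delta(k-N)}\,\E\big[Y^k\e^{(\e^\delta-1)\theta_NY}\big].
\]
Since $Q_N(\theta)=\sum_k(-\theta)^kF_k(0)/k!$, equation (\ref{ratio}) gives
\[
 \Big|\E\,\e^{-\theta Y}-\frac{Q_N(\theta)}{Q_N(0)}\Big|
 \le\e^{-\delta N}\,
 \E\exp\big\{[\e^\delta|\theta|+(\e^\delta-1)\theta_N]\,Y\big\}.
\]
By (\ref{gauss}) and $\theta_N^2\le N/D$, the right side is at most
$C\exp[-\delta N+C\delta^2N+C|\theta|^2]$ for $\delta\le1$. A small $\delta$
proves (\ref{poly}).
\end{proof}

\section{Comparison to earlier results}

\subsection{A single interval}

Subtract the cases $m=0$ and $m=1$ of (\ref{key}) and apply $H$. With
(\ref{examples}), this gives
\begin{align*}
 \E\,\e^{-sT}&=\sum_{n\ge0}[u_0(n)-u_1(n)]\,q_ng_n(y)\\
 &=\e^{-\theta_0(\ell+y)}+\theta_0\,y\,\e^{-\theta_1(\ell+y)}
 +\theta_0\big(\theta_1-\tfrac12\theta_0\big)y^2\e^{-\theta_2(\ell+y)}+\dots
\end{align*}
The terms of order $y$ and $y^2$ agree with those tabulated in \cite{u2012},
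with $\epsilon=-y$. As a second check, let $d=1$ and $a\to0$. Then $\C$
becomes $\{m,m+1,\dots\}$, and (\ref{moments}) gives
$\langle V\rangle/a\to q_1/(1-q_1)$ at $s=0$. This is the mean of a shot noise
sampled at the events of the unperturbed renewal process.

\subsection{Fixed increments}

Most of the works cited in the introduction use a fixed increment $\alpha>0$.
We compare this model with the Erlang model of the same mean, in which $p_d=1$
and $a=\alpha/d$.

\begin{proposition}\label{prop1}
Let $\Phi$ be a measurable function of $T_1,\dots,T_j$ with $|\Phi|\le1$. If
both models start from the same $V_0$, the two values of $\E\Phi$ differ by at
most $j\alpha^2/(8Dd)$. If each model is stationary, they differ by at most
$C(j+\log d)/d$, where $C$ depends only on $\mu$, $D$, $\ell$ and $\alpha$.
\end{proposition}

\begin{proof}
We replace the increments one at a time. Condition on the history up to
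$t_{i-1}$ and on the other increments, and let $\varphi(A_i)$ be the
conditional expectation of $\Phi$. Adding $h$ to $A_i$ changes the spike times
in the same way as adding $-h[1-\e^{-(t-t_{i-1})}]$ to $\sqrt{2D}W_t$ for
$t\ge t_{i-1}$. By the Cameron--Martin formula,
$\varphi(A_i+h)=\E[\Phi\,\e^{h\mathcal N-h^2/8D}]$, where $\mathcal N$ is
centred Gaussian with variance $1/4D$. Hence
$|\varphi''|\le\E|\mathcal N^2-1/4D|\le1/4D$. Each replacement therefore costs
at most $\mathrm{Var}(A)/8D=\alpha^2/(8Dd)$.

For the second claim, start both models from the stationary law of the Erlang
model. Its mean is bounded uniformly in $d$. Apply the first claim to
$\Phi(T_{k+1},\dots,T_{k+j})$. By Lemma \ref{lem1}(c), the fixed-increment
value is within $C\gamma^k$ of its stationary value. Now take $k$ of order
$\log d$.
\end{proof}

Thus (\ref{main}) with $m=1$, and (\ref{Psi}), converge as $d\to\infty$ to the
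generating functions of the fixed-increment model, for every $|z|<1$.

\subsection{Relaxation modes}

In the weak-noise theory for fixed increments, memory relaxes with a single
real multiplier, which is negative for strong adaptation \cite{schwalger2013}.
The exact solution for exponential increments behaves differently.

\begin{proposition}\label{prop2}
Let $d=1$ and $s=0$. Apart from $1$, all nonzero real eigenvalues of $P_0$ in
the space of Theorem {\rm\ref{th1}(b)} lie in $(0,\lambda_1]$. For fixed
$\mu$, $D$ and $\ell$, and all sufficiently large $a$, there are non-real
eigenvalues.
\end{proposition}

\begin{proof}
Here $b_0=\lambda_0=1$, so $\Delta_0=(1-z)\Delta_1$. By (\ref{product}),
$\Delta_1>0$ for real $z<1/\lambda_1$, which proves the first claim.

The bound $|\Delta_1|\le\prod_n(1+|z|\lambda_n)$ shows that $\Delta_1$ is
entire of order zero. Hence
$\Delta_1=\prod_i(1-z\zeta_i)=1-h_1z+h_2z^2-\dots$, where the $\zeta_i$ are
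eigenvalues and $\sum_i\zeta_i^2=h_1^2-2h_2$. We have
$u_1(n)\le\Prob_1(Z_1'\le n)\le n/b_1$ and $\lambda_n\le q_n/b_1$ for $n\ge1$.
So $h_1=\sum_nu_1(n)\lambda_n=O(a^{-2})$. On the other hand,
$h_2\ge\lambda_1\lambda_2u_1(1)u(1,2)=q_1q_2/b_2^3$, which is of order
$a^{-3}$. Therefore $\sum_i\zeta_i^2<0$ for large $a$.
\end{proof}

\section{Concluding remarks and discussion}

We have solved the hidden Markov model that motivated the series of
\cite{u2012}, for increments that follow a finite Erlang mixture with a common
scale. The transient and stationary spike-time transforms, the law of the
adaptation, the power spectrum and the relaxation modes all follow from the
recursion (\ref{rec}). No parameter has to be small. The threshold crossing is
diagonal on the functions $g_n$, and an exponential stage of the increment is
triangular on them, up to a term of rank one. The entries of that triangular
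matrix are contact probabilities of a Yule process, which yields both the
formulas and their convergence. A birth process with the same contact rule
gives the stationary law of the viscous inert drift system.

The results have definite limits. They concern a perfect integrator with one
adaptation time constant, and we have not treated a leak or several currents.
Fixed increments are reached only through the limit in Proposition
\ref{prop1}, which does not assert pointwise convergence of the power
spectrum. Proposition \ref{prop2} does not identify which mode decays most
slowly. Finally, the bound in Theorem \ref{th1}(a) becomes small only when $N$
is large compared with $D/\ell^2$, and we have not studied the numerical
conditioning of the recursion.

\begin{thebibliography}{99}
\bibitem{redner} Redner S 2001 \emph{A Guide to First-Passage Processes}
(Cambridge University Press)
\bibitem{benda} Benda J and Herz A V M 2003 \emph{Neural Comput.} {\bf 15} 2523
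\bibitem{gerstein} Gerstein G L and Mandelbrot B 1964 \emph{Biophys. J.}
{\bf 4} 41
\bibitem{daniels} Daniels H E 2000 \emph{Bernoulli} {\bf 6} 571
\bibitem{u2011a} Urdapilleta E 2011 \emph{Phys. Rev. E} {\bf 83} 021102
\bibitem{u2012} Urdapilleta E 2012 Series solution to the first-passage-time
problem of a Brownian motion with an exponential time-dependent drift,
arXiv:1204.6280
\bibitem{u2011b} Urdapilleta E 2011 \emph{Phys. Rev. E} {\bf 84} 041904
\bibitem{schwalger2010} Schwalger T, Fisch K, Benda J and Lindner B 2010
\emph{PLoS Comput. Biol.} {\bf 6} e1001026
\bibitem{schwalger2013} Schwalger T and Lindner B 2013 \emph{Front. Comput.
Neurosci.} {\bf 7} 164
\bibitem{ramlow} Ramlow L and Lindner B 2021 \emph{PLoS Comput. Biol.}
{\bf 17} e1009261
\bibitem{braun} Braun W, Thul R and Longtin A 2017 Evolution of moments and
correlations in non-renewal escape-time processes, arXiv:1704.08669
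\bibitem{vellmer} Vellmer S and Lindner B 2019 \emph{Phys. Rev. Research}
{\bf 1} 023024
\bibitem{lindner2005} Lindner B, Chacron M J and Longtin A 2005 \emph{Phys.
Rev. E} {\bf 72} 021911
\bibitem{knight} Knight F B 2001 \emph{Probab. Theory Relat. Fields} {\bf 121}
577
\bibitem{bbd} Banerjee S, Burdzy K and Duarte M 2015 Gravitation versus
Brownian motion, arXiv:1510.02328
\bibitem{bb} Banerjee S and Brown B 2019 Inert drift system in a viscous
fluid: steady state asymptotics and exponential ergodicity, arXiv:1905.11868
\bibitem{shepp} Shepp L A 1967 \emph{Ann. Math. Statist.} {\bf 38} 1912
\bibitem{novikov} Novikov A A 1981 \emph{Math. USSR Sb.} {\bf 38} 495
\bibitem{picard} Picard P and Lef\`evre C 1996 \emph{Adv. Appl. Probab.}
{\bf 28} 853
\bibitem{asmussen} Asmussen S 2003 \emph{Applied Probability and Queues} 2nd
edn (Springer)
\bibitem{harris} Hairer M and Mattingly J C 2011 Yet another look at Harris'
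ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis,
Random Fields and Applications VI} (Birkh\"auser) p 109
\bibitem{szego} Szeg\H{o} G 1975 \emph{Orthogonal Polynomials} 4th edn
(American Mathematical Society)
\end{thebibliography}

\end{document}
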